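# Hustling in Games of Survival: The Bankroll Cost of Unknown Skill

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a player with a finite bankroll who faces an opponent of unknown skill. We characterize exactly the exponential rates, in the size of her bankroll, at which she can make her probability of ruin decay against all opponent types at once. The result covers repeated games with finitely many actions and outcomes, observed payoffs, convex sets of allowed strategies, and a probability of a draw bounded away from one. In the execution skill model of Archibald and Shoham, with nonzero payoffs, she cannot always match the rates of an informed player. If the opponent has two actions, twice the bankroll always compensates, and no smaller factor always does. With $m$ actions, the worst-case factor is $\Theta(\log\log m)$.

## 1 Introduction

A player who takes on a stranger rarely knows how well he can play, and he may play badly on purpose. Archibald and Shoham [2011] modeled this by letting a privately known execution skill restrict the opponent's mixed strategies. They gave a "hustle-proof" strategy, which earns the same long-run average payoff as if the opponent's skill had been announced.

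Long-run averages presume unlimited funds. The target of a hustle has a bankroll, and the match ends when it is gone. If she has an edge, her chance of going broke decays exponentially in her bankroll, and against a known opponent the best exponent is classical [Milnor and Shapley, 1957]. We ask which exponents she can secure against all possible opponents simultaneously.

Our main result, Theorem 4.3, answers this for any game with finitely many actions and outcomes in which she sees her payoffs and draws cannot be made nearly certain. The set of opponent types is arbitrary, and each type chooses adaptively from a convex set. The answer involves only a single round of play. Take a weighted geometric mean of the outcome distributions of several types, and treat it as one fictitious opponent. Her average exponent against those types cannot exceed her best exponent against the fictitious one, and these are the only constraints. The same method gives the growth rate of repeated games with one-sided incomplete information under risk-averse exponential utility.

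We then return to the model of Archibald and Shoham, for matrices with nonzero entries. Hustle-proofness fails for ruin probabilities, even in their own example once a table fee is charged. We find how much extra bankroll repairs it in the worst case: exactly a factor of 2 against an opponent with two actions, and a factor of order $\log\log m$ against one with $m$ actions. A discussion of related work closes the paper.

## 2 Defining safety

Suppose that a player with bankroll $B$ is ruined with probability about $e^{-\theta B}$. The exponent $\theta$ measures how much safety each unit of money buys. A player whose exponent is $\theta/c$ needs a bankroll of $cB$ to be equally safe. All comparisons in this paper are on this exponential scale.

When the opponent's type is unknown, a strategy has one exponent for each type, and we seek the whole set of attainable profiles. The difficulty is that ruin happens only on unlikely histories. In typical play a novice and an expert are soon told apart. On a long losing streak, a lucky novice looks like an expert, and the two may call for different responses.

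## 3 Survival with known skill

### 3.1 Preliminaries

Let $A$ be player 1's finite set of actions and $O$ a finite set of outcomes. An *array* is a nonnegative function on $A\times O$. A *kernel* is an array whose rows $Q(a,\cdot)$ are probability distributions. Products, powers and inequalities of arrays are taken entry by entry.

**Definition 3.1.** *A* game of survival *consists of $A$, $O$, a payoff $u:O\to\mathbb R$, a set $X$ of types for player 2, and a nonempty convex set $K_x$ of kernels for each $x\in X$. We require that, for some $\delta>0$, every row of every such kernel gives probability at least $\delta$ to outcomes with $u\ne0$.*

Player 2 knows his type $x$, and player 1 does not. In round $n$ she chooses $a_n\in A$ while he simultaneously chooses $Q_n\in K_x$. An outcome $o_n$ is drawn from $Q_n(a_n,\cdot)$. She observes it and receives $u(o_n)$. The outcome may reveal much or little about what he did.

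Her strategy $\sigma$ assigns a mixed action $\sigma(\cdot\mid h)$ to each history $h$ of actions and outcomes. We write $\sigma[h]$ for the product of her action probabilities along $h$. His strategy may be randomized and may depend on the entire past. It is *stationary* if he always uses the same kernel.

Let $S_n=u(o_1)+\dots+u(o_n)$ and $U=\max|u|$. With bankroll $B>0$, player 1 is *ruined* if $S_n\le -B$ for some $n$. We write $R(\sigma,x,B)$ for the supremum of the probability of ruin over all strategies of type $x$.

### 3.2 Modeling execution skill

The model of [Archibald and Shoham, 2011] gives the following special case.

**Definition 3.2.** *A* matrix game of execution skill *has a payoff matrix $u(a,b)$ with $m\ge2$ columns, no zero entries, and a negative entry in every row. Player 1 executes perfectly, and both actions are observed. Player 2 has a skill level $x\in[1/m,1]$ and chooses from*

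$$K_x=\Big\{q\in\Delta(\{1,\dots,m\}) : q(b)\ge \tfrac{1-x}{m-1}\text{ for all } b\Big\}.$$

Here the outcome is the pair $(a,b)$, and we identify a mixed action $q$ with the kernel it induces. Rows with no negative entry are excluded because they make ruin avoidable altogether. The sets $K_x$ grow with $x$, so a strong player can pose as a weak one. If $\nu$ is the uniform distribution and $x=s+(1-s)/m$, then $K_x$ consists of the mixtures $(1-s)\nu+s\mu$ with $\mu$ an arbitrary distribution.

### 3.3 The effect of skill on ruin

**Definition 3.3.** *If every row of an array $G$ sums to at most 1, its* critical exponent *is*

$$\Lambda(G)=\sup\Big\{t\ge0:\ \min_a\sum_o G(a,o)e^{-tu(o)}\le1\Big\}\in[0,\infty].$$

*The* informed exponent *against type $x$ is $\theta^*(x)=\inf_{Q\in K_x}\Lambda(Q)$.*

Each of these sums is convex in $t$ and is at most 1 at $t=0$. Hence $t\le\Lambda(G)$ exactly when the sum for some action stays at most 1 throughout $[0,t]$.

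When $x$ is known, $\theta^*(x)$ is the best possible exponent. This is the one-type case of Theorem 4.3 below. In a matrix game of execution skill, $\theta^*$ is nonincreasing in $x$ and is bounded by $\Lambda(\nu)<\infty$.

## 4 Survival with incomplete information

### 4.1 Preliminaries

**Definition 4.1.** *A bounded profile $\theta:X\to[0,\infty)$ is* attainable *if there are strategies $(\sigma_B)_{B>0}$ such that, for every $x$,*

$$\limsup_{B\to\infty}\tfrac1B\ln R(\sigma_B,x,B)\le-\theta(x).$$

**Definition 4.2.** *Let $(\mathcal L_x)_{x\in X}$ be sets of arrays. Choose a finitely supported distribution $\lambda$ on $X$, and an array $L_x\in\mathcal L_x$ for each $x$ in its support. The array $G=\prod_x L_x^{\lambda_x}$ is a* blend *of the family, with weights $\lambda$.*

Products and sums involving $\lambda$ run over its support. A geometric mean is at most the corresponding arithmetic mean, so each row of a blend of kernels sums to at most 1.

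**Theorem 4.3.** *In a game of survival, a bounded profile $\theta$ is attainable if and only if every blend $G$ of $(K_x)$, with weights $\lambda$, satisfies*

$$\sum_x\lambda_x\theta(x)\le\Lambda(G).\tag{1}$$

*In that case, for every $\epsilon>0$ there are a single strategy $\sigma$ and a constant $C$ such that*

$$R(\sigma,x,B)\le Ce^{-(\theta(x)-\epsilon)B}\quad\text{for all } x \text{ and } B.\tag{2}$$

### 4.2 What the opponent can force

The necessity of (1) uses only stationary opponents.

**Lemma 4.4.** *Let $G=\prod_xQ_x^{\lambda_x}$ be a blend of kernels. Fix $B$ and any strategy $\sigma$, and let $P_x$ be the law of play when player 2 always uses $Q_x$. Then*

$$\prod_xP_x(\text{ruin})^{\lambda_x}\ge e^{-\Lambda(G)(B+U)}.$$

*Proof.* We may assume $\Lambda(G)<\infty$. Take $t>\Lambda(G)$, so that $F_a=\sum_oG(a,o)e^{-tu(o)}>1$ for every $a$. Let $\tilde P$ be the law of play of $\sigma$ against the kernel $G(a,o)e^{-tu(o)}/F_a$.

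Under $\tilde P$, the conditional expectation of $e^{tu(o_n)}$ given the past is at most $1/\min_aF_a<1$. Thus $\tilde P(S_n>-B)\le e^{tB}\tilde E[e^{tS_n}]\to0$, and ruin has probability one.

Let $H$ be the set of histories at which ruin first occurs. For $h\in H$ of length $n$ we have $S_n\ge-B-U$, so

$$\prod_xP_x(h)^{\lambda_x}=\sigma[h]\prod_{k\le n}G(a_k,o_k)=\tilde P(h)\,e^{tS_n}\prod_{k\le n}F_{a_k}\ge\tilde P(h)\,e^{-t(B+U)}.$$

By Hölder's inequality,

$$\prod_xP_x(H)^{\lambda_x}\ge\sum_{h\in H}\prod_xP_x(h)^{\lambda_x}\ge e^{-t(B+U)}.$$

Let $t$ decrease to $\Lambda(G)$. □

### 4.3 From a bound to a strategy

#### An informal analysis

Player 1 will keep a fictitious account for each type. In each round she places a bet from that account which cannot gain in expectation if the opponent has that type. She wants every account to grow exponentially whenever her real wealth falls. Ruin would then require the true type's account to grow enormously, which is unlikely.

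In general she cannot insure every account in the same round. Condition (1) does let her insure any weighted geometric mean of the accounts, for every possible outcome. By shifting weight toward the accounts that lag, she keeps all of them within a constant factor of their targets.

#### A provably safe strategy

For a family $\mathcal L=(\mathcal L_x)$ of sets of arrays, define

$$\rho(\mathcal L)=\sup_{\text{blends }G}\ \min_a\sum_oG(a,o).$$

**Lemma 4.5.** *Let the sets $\mathcal L_x$ be nonempty and convex, with a common bound on their entries, and let $r>\rho(\mathcal L)$. There are a strategy $\sigma$, a constant $C$, and functions $W_x\ge1$ on histories, equal to $C$ at the empty history, such that*

$$\sum_{a,o}\sigma(a\mid h)\,L(a,o)\,W_x(h,a,o)\le r\,W_x(h)\tag{3}$$

*for every type $x$, history $h$ and array $L\in\mathcal L_x$.*

*Proof.* After rescaling the arrays and $r$, we may assume that all entries lie in $[0,1]$.

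[**Step 1: padding.**] For $0<\zeta\le1/4$, let $\rho_\zeta$ be the value of $\rho$ after $\zeta$ is added to every entry of every array. We show that $\rho_\zeta<r$ for small $\zeta$.

Put $d=|A||O|$ and fix $0<\omega<1/d$. Consider weights $\lambda$ and arrays $L_x$. Call a cell $(a,o)$ *thin* if the types with $L_x(a,o)<\sqrt\zeta$ have total weight at least $\omega$. Delete every type that has an entry below $\sqrt\zeta$ in a cell that is not thin. The deleted weight $w$ is at most $d\omega<1$. Let $G'$ be the blend of the remaining unpadded arrays, with renormalized weights.

In a thin cell, the padded blend $\prod_x(L_x+\zeta)^{\lambda_x}$ is at most $(1+\zeta)(2\sqrt\zeta)^\omega$. In any other cell, the remaining types satisfy $L_x+\zeta\le(1+\sqrt\zeta)L_x$ and the deleted types satisfy $L_x+\zeta\le1+\sqrt\zeta$. The padded blend there is at most

$$(1+\sqrt\zeta)\,(G')^{1-w}\le(1+\sqrt\zeta)(G'+w).$$

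Some row of $G'$ sums to at most $\rho(\mathcal L)$. Using that row gives

$$\rho_\zeta\le(1+\sqrt\zeta)\big(\rho(\mathcal L)+|O|d\omega+|O|(2\sqrt\zeta)^\omega\big).$$

Choose $\omega$ small and then $\zeta$ small, so that $\rho_\zeta<r$. Note that $\rho_\zeta>0$.

[**Step 2: finitely many groups.**] Partition $[0,1]^{A\times O}$ into finitely many boxes of side at most $\zeta$. Put two types in the same group if their sets meet the same boxes. This gives finitely many groups $i=1,\dots,N$.

Pick a type $x_i$ from each group, and let $\mathcal M_i$ be the closure of $\mathcal L_{x_i}+\zeta$. This set is compact and convex, with entries in $[\zeta,2]$. Every array of every type in group $i$ is bounded above by a member of $\mathcal M_i$. By continuity, every blend of the sets $\mathcal M_i$ has a row with sum at most $\rho_\zeta$.

[**Step 3: one round.**] Given a strictly positive distribution $\lambda$ on the groups, consider

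$$\Phi(p,M)=\sum_{a,o}p(a)\prod_iM_i(a,o)^{\lambda_i},\qquad p\in\Delta(A),\quad M_i\in\mathcal M_i.$$

This function is continuous, linear in $p$ and concave in $M=(M_1,\dots,M_N)$. It therefore has a saddle point $(p,M^*)$, with $p$ minimizing, and $\Phi(p,M^*)\le\rho_\zeta$. Put $G^*=\prod_i(M_i^*)^{\lambda_i}$ and $f_i=G^*/M_i^*$.

Since $M^*$ maximizes $\Phi(p,\cdot)$, the derivative from $M_i^*$ toward any $M_i\in\mathcal M_i$ is nonpositive. That derivative is $\lambda_i\sum_{a,o}p\,f_i\,(M_i-M_i^*)$. Hence

$$\sum_{a,o}p(a)M_i(a,o)f_i(a,o)\le\Phi(p,M^*)\le\rho_\zeta.\tag{4}$$

Moreover, with $\Gamma=\ln(2/\zeta)$, every cell satisfies

$$\sum_i\lambda_i\ln f_i(a,o)=0,\qquad|\ln f_i(a,o)|\le\Gamma.\tag{5}$$

[**Step 4: the strategy.**] Let $\gamma=\ln(r/\rho_\zeta)>0$ and $\eta=2\gamma/\Gamma^2$. Player 1 keeps a number $Z_i$ for each group, initially zero. In each round she does the following.

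1. She sets $\lambda_i$ proportional to $e^{-\eta Z_i}$.
2. She finds $p$ and $(f_i)$ as in Step 3, and plays $p$.
3. After observing $(a,o)$, she adds $\gamma+\ln f_i(a,o)$ to each $Z_i$.

By (5) and Hoeffding's lemma, whatever $(a,o)$ occurs,

$$\sum_i\lambda_ie^{-\eta(\gamma+\ln f_i(a,o))}\le e^{-\eta\gamma+\eta^2\Gamma^2/2}=1.$$

So $\sum_ie^{-\eta Z_i}$ never increases, and it stays at most $N$. Set $C=N^{1/\eta}$, and set $W_x=Ce^{Z_i}$ for each $x$ in group $i$. Then $W_x\ge1$ at every history. Inequality (3) follows from (4), Step 2, and $e^\gamma\rho_\zeta=r$. □

*Proof of Theorem 4.3.* If $\theta$ is attainable, apply Lemma 4.4 to $\sigma_B$, take logarithms, divide by $B$ and let $B\to\infty$. This gives (1).

Conversely, assume (1). We prove (2) with $2\epsilon$ in place of $\epsilon$. Types with $\theta(x)<2\epsilon$ satisfy this bound for any $C\ge1$, so we discard them. If none remain, we are done. For the others put $t_x=\theta(x)-\epsilon$ and

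$$\mathcal L_x=\{Qe^{-t_xu}:Q\in K_x\}.$$

We claim that $\rho(\mathcal L)<1$. A blend of $\mathcal L$ has the form $Ge^{-tu}$, where $G$ is a blend of $(K_x)$ and $t=\sum_x\lambda_xt_x\ge\epsilon$. By (1), there is an action $a$ for which $\sum_oG(a,o)e^{-su(o)}\le1$ for all $s\in[0,t+\epsilon]$. Averaging the cases $s=t\pm\epsilon$ gives

$$\sum_oG(a,o)e^{-tu(o)}\cosh(\epsilon u(o))\le1.$$

Split $\sum_oG(a,o)e^{-tu(o)}$ as $y_0+y_1$, where $y_0$ collects the outcomes with $u=0$. Definition 3.1 and the inequality of the means give $y_0\le1-\delta$. Let $\kappa>1$ be the least value of $\cosh(\epsilon u(o))$ over outcomes with $u\neq0$. Then $y_0+\kappa y_1\le1$, so

$$y_0+y_1\le1-(1-y_0)(1-1/\kappa)\le1-\delta(1-1/\kappa).$$

This proves the claim.

Now apply Lemma 4.5 with $r=1$. By (3), against any strategy of type $x$ the process $W_x(h_n)e^{-t_xS_n}$ is a nonnegative supermartingale starting at $C$. At ruin it is at least $e^{t_xB}$. The maximal inequality for nonnegative supermartingales gives $R(\sigma,x,B)\le Ce^{-t_xB}$, as required.

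Attainability follows by letting $\epsilon$ tend to zero with $B$, slowly enough that $\ln C=o(B)$. □

Any profile attainable against stationary opponents satisfies (1), and so is attainable against all opponents. The classic con, in which the opponent plays badly and later improves, therefore adds nothing to the cost of not knowing his type.

### 4.4 Risk-averse players

Lemma 4.5 also applies to a player with exponential utility who does not see her payoffs. Let player 2 have finitely many actions $b$, and let type $x$ choose from a nonempty convex set $K_x$ of mixed actions. Player 1 sees her own action and a signal $o\in O$ with law $\pi_x(o\mid a,b)$. Her payoffs $u_x(a,b,o)$ are uniformly bounded and may be zero. Write $S_n$ for their sum, and let

$$V_n=\inf_\sigma\ \sup_{x,\tau}\ E[e^{-S_n}],$$

where $\tau$ ranges over the strategies of type $x$.

**Theorem 4.6.** *Let $\mathcal L_x$ consist of the arrays $L(a,o)=\sum_bq(b)\pi_x(o\mid a,b)e^{-u_x(a,b,o)}$ with $q\in K_x$. Then $V_n^{1/n}\to\rho(\mathcal L)$.*

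*Proof.* For $r>\rho(\mathcal L)$, Lemma 4.5 makes $r^{-n}W_x(h_n)e^{-S_n}$ a supermartingale against type $x$. Since $W_x\ge1$, we get $V_n\le Cr^n$.

For the lower bound, take a blend $G=\prod_xL_x^{\lambda_x}$, and let each type repeat the mixed action that defines $L_x$. Then $E_x[e^{-S_n}]=\sum_h\sigma[h]\prod_kL_x(a_k,o_k)$, with $h$ ranging over histories of length $n$. By Hölder's inequality,

$$\prod_xE_x[e^{-S_n}]^{\lambda_x}\ge\sum_h\sigma[h]\prod_kG(a_k,o_k)\ge\Big(\min_a\sum_oG(a,o)\Big)^n.$$

Hence $V_n\ge\rho(\mathcal L)^n$. □

We may subtract a different constant from each $u_x$. The theorem thus determines which bounded profiles of long-run certainty equivalents per round can be guaranteed against all types at once.

## 5 The cost of unknown skill

We now specialize to matrix games of execution skill. A blend is here a vector $g=\prod_xq_x^{\lambda_x}$ indexed by columns, with $q_x\in K_x$.

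**Definition 5.1.** *A factor $c\ge1$* suffices *for a game if $\theta^*/c$ is attainable. Let $c_m$ be the infimum of the factors that suffice for every matrix game of execution skill with $m$ columns.*

If $c$ suffices, an uninformed player with bankroll $cB$ is as safe as an informed player with bankroll $B$, at every skill level. Hustle-proofness is the case $c=1$. By Theorem 4.3, $c$ suffices exactly when every blend satisfies

$$\sum_x\lambda_x\theta^*(x)\le c\,\Lambda(g).\tag{6}$$

### 5.1 An example with no hustle-proof strategy

Take the example of [Archibald and Shoham, 2011], charge player 1 a fee of $9/4$ per round, and multiply all payoffs by 4. This does not change the average-payoff problem, and she keeps an edge against every skill level.

| | L | R |
|---|---|---|
| U | −5 | 3 |
| D | 7 | −1 |

Figure 1: Payoffs to player 1

Let $\theta_U(q)$ and $\theta_D(q)$ be the critical exponents of the two rows when R has probability $q\in(0,1)$. The first is zero up to $5/8$ and then increases. The second has negative derivative on $(0,7/8)$, by the implicit function theorem, and is zero afterward. They cross at some $q^*\in(5/8,7/8)$, and $\theta^*(x)=\theta_D(\min\{x,q^*\})$.

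Blend the skill levels $q^*\pm\epsilon$ with equal weights, each playing R as often as he can. The left side of (6) is $\theta^*(q^*)+\Omega(\epsilon)$. On the other hand, $g\ge(1-O(\epsilon^2))\,(1-q^*,q^*)$. At $q^*$, both sums in Definition 3.3 cross 1 at $t=\theta^*(q^*)$ with positive slope, so $\Lambda(g)\le\theta^*(q^*)+O(\epsilon^2)$. For small $\epsilon$, (6) fails with $c=1$.

### 5.2 Comparing a blend with its components

**Lemma 5.2.** *Let $g$ be a blend and let $q\in K_x$.*

*(a) If $g\le q^wh^{1-w}$, where $0<w\le1$ and $h\ge0$ has total mass at most 1, then $\theta^*(x)\le\Lambda(g)/w$.*

*(b) If $\beta>0$ and $\sum_bg(b)\,(g(b)/q(b))^\beta\le1$, summing over the support of $g$, then $\theta^*(x)\le(1+1/\beta)\Lambda(g)$.*

*Proof.* If a row satisfies $\sum_bq(b)e^{-tu(a,b)}\le1$, then Hölder's inequality gives $\sum_bg(b)e^{-wtu(a,b)}\le1$. So $\Lambda(g)\ge w\Lambda(q)\ge w\theta^*(x)$, which is (a). For (b), take $h=g\,(g/q)^\beta$ and $w=\beta/(1+\beta)$. □

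If $g=0$, then $\Lambda(g)=\infty$ and (6) holds. Otherwise write $g=e^{-V}\bar q$, where $\bar q$ is a distribution, and let $D_x=D(\bar q\,\|\,q_x)$ be the relative entropy. Then

$$\sum_x\lambda_xD_x=\sum_b\bar q(b)\ln\frac{\bar q(b)}{g(b)}=V.\tag{7}$$

If $V=0$, every $q_x$ equals $g$, and (6) holds with $c=1$. In the upper bounds below we therefore assume $V>0$.

### 5.3 Opponents with two actions

**Theorem 5.3.** *The factor 2 suffices for every matrix game of execution skill with two columns. No smaller factor suffices for all such games, even those with two rows. Thus $c_2=2$.*

*Proof.* [**Upper bound**] By (6) and (7), it is enough to show that

$$\theta^*(x)\le(1+D_x/V)\,\Lambda(g)\tag{8}$$

for each $x$ in the support of $\lambda$. Order the columns so that $\bar q=(y,1-y)$ with $y\ge1/2$. If $x\ge y$, then $\bar q\in K_x$ and $g\le\bar q$, so Lemma 5.2(a) with $w=1$ gives (8).

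Suppose $x<y$. Put $q=(x,1-x)$ and $D=D(\bar q\,\|\,q)$. Since $q$ lies between $q_x$ and $\bar q$, we have $0<D\le D_x$. Let

$$\phi(\alpha)=\ln\sum_b\bar q(b)^\alpha q(b)^{1-\alpha}.$$

We claim that $\phi(1+\beta)\le\beta(1+\beta)D$ for all $\beta>0$. If $y=1$, the left side equals $\beta D$ and the claim holds. Otherwise $\phi(0)=\phi(1)=0$ and $\phi'(1)=D$. Also, $\phi''(\alpha)$ is a positive constant times $z_\alpha(1-z_\alpha)$, where $z_\alpha$ is the first coordinate of the normalized vector $\bar q^\alpha q^{1-\alpha}$. Since $z_\alpha$ increases from $z_0=x\ge1/2$, the function $\phi''$ is nonincreasing on $[0,\infty)$.

Taylor's formula at 1 now gives $0=\phi(0)\ge-D+\phi''(1)/2$, and hence

$$\phi(1+\beta)\le\beta D+\beta^2\phi''(1)/2\le\beta(1+\beta)D.$$

This proves the claim. Taking $\beta=V/D$, we get

$$\sum_bg(b)\,(g(b)/q(b))^\beta=e^{\phi(1+\beta)-(1+\beta)V}\le1.$$

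Lemma 5.2(b) gives (8).

[**Lower bound**] For $0<\epsilon<1$, consider the two rows

$$\big(-\ln\tfrac54,\ \ln2\big)\qquad\text{and}\qquad\epsilon\,\big(-\ln\tfrac43,\ \ln\tfrac32\big).$$

The first row shows that $\theta^*(2/3)\ge1$, because $\frac54z+\frac12(1-z)\le1$ for $z\le2/3$. The second shows that $\theta^*(1/2)\ge1/\epsilon$. Take the blend

$$g=(\tfrac23,\tfrac13)^{1-\epsilon}\,(\tfrac12,\tfrac12)^{\epsilon}$$

of these two skill levels. The left side of (6) is at least $2-\epsilon$.

For the second row, the sum in Definition 3.3 equals 1 at $t=1$, so by strict convexity it exceeds 1 for $t>1$. For the first row and any fixed $t>1$, the sum tends to $\frac23(\frac54)^t+\frac13(\frac12)^t>1$ as $\epsilon\to0$. Thus $\Lambda(g)\to1$, and every $c<2$ violates (6) for small $\epsilon$. □

### 5.4 Opponents with many actions

No constant factor works for all $m$, but the required factor grows very slowly. The upper bound below does not depend on the payoffs or on the number of player 1's actions.

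**Theorem 5.4.** *For every $m\ge3$,*

$$\tfrac18\lfloor\log_4\log_2m\rfloor\ \le\ c_m\ \le\ 4+\ln(1+\ln m).$$

*Proof.* [**Upper bound**] Fix a blend and a skill level $x$ in the support of $\lambda$. We bound $\theta^*(x)$ in two ways.

The first bound uses the ability to imitate weaker players. Let $F(x)=\sum_{y\le x}\lambda_y$. The weighted average $q$ of the mixed actions $q_y$ with $y\le x$ lies in $K_x$. Let $h$ be the weighted average of the others, or any distribution if there are none. Then $g\le q^{F(x)}h^{1-F(x)}$, and Lemma 5.2(a) gives

$$\theta^*(x)\le\Lambda(g)/F(x).\tag{9}$$

For the second bound, let $q$ instead minimize $D(\bar q\,\|\,\cdot)$ over $K_x$, with minimum $D\le D_x$. We claim that $\bar q\le mq$. This is clear if $x=1/m$. Otherwise choose $b_0$ with $q(b_0)\ge1/m$. A little mass can be moved from $b_0$ to any $b$ without leaving $K_x$. For $b$ in the support of $\bar q$, optimality therefore gives $\bar q(b)/q(b)\le\bar q(b_0)/q(b_0)\le m$.

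Put $\ell=\ln(\bar q/q)\le\ln m$, and take expectations under $\bar q$. Then $E[\ell]=D$ and $E[e^{-\ell}]\le1$. Writing $\psi(z)=e^z-1-z$, we get $E[\psi(-\ell)]\le D$.

The function $\psi(z)/z^2$ is increasing and $\psi(1)<2\psi(-1)$, so $\psi(z)\le2\psi(-z)$ for all $z\le1$. Let $t=\ln m+3D_x/V$, which is at least 1. Since $\ell/t\le1$ and $\psi$ is convex with $\psi(0)=0$,

$$\psi(\ell/t)\le2\psi(-\ell/t)\le\tfrac2t\,\psi(-\ell).$$

It follows that $E[e^{\ell/t}]\le1+3D/t\le e^V$, and so

$$\sum_bg(b)\,(g(b)/q(b))^{1/t}=e^{-V(1+1/t)}E[e^{\ell/t}]\le1.$$

Lemma 5.2(b) gives

$$\theta^*(x)\le(1+\ln m+3D_x/V)\,\Lambda(g).\tag{10}$$

Combining (9) and (10),

$$\theta^*(x)\le\Big(\min\{1/F(x),\,1+\ln m\}+3D_x/V\Big)\Lambda(g).$$

By (7), the $\lambda$-average of $3D_x/V$ is 3. The $\lambda$-average of the minimum is at most

$$\int_0^1\min\{1/s,\,1+\ln m\}\,ds=1+\ln(1+\ln m).$$

This proves (6) with the stated factor.

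[**Lower bound**] Let $J=\lfloor\log_4\log_2m\rfloor$, and assume $J\ge1$. For $j=1,\dots,J$, put $s_j=2^{-4^j}$ and choose a set $T_j$ of $\lfloor ms_j\rfloor\ge1$ columns. Then $s_j/2\le\nu(T_j)\le s_j$. Let $\nu_j$ be the uniform distribution on $T_j$.

The game has $J$ rows. In row $j$, player 1 loses $2^j$ if the column lies in $T_j$, and wins 1 otherwise. Consider the skill levels $x_j=s_j+(1-s_j)/m$.

Every $q\in K_{x_j}$ has $q(T_j)\le2s_j$. At $t=2^{j-1}\ln2$, the sum for row $j$ in Definition 3.3 is therefore at most

$$2^{1-4^j/2}+2^{-2^{j-1}}\le1.$$

Hence $\theta^*(x_j)\ge2^{j-1}\ln2$.

Choose a distribution $\mu$ with $\mu\ge2^{-j}\nu_j$ for all $j$, and let skill level $x_i$ play $q_i=(1-s_i)\nu+s_i\mu$. Using the first term when $i\ge j$ and the second when $i<j$, we have

$$q_i\ge2^{-\min\{4^i,4^j\}-j-1}\,\nu_j.$$

Take the weights $\lambda_i=2^{-i}$, with the leftover $2^{-J}$ added to $\lambda_1$. Then

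$$\sum_i\lambda_i\min\{4^i,4^j\}\le(2^{j+1}-2)+2^j+2=3\cdot2^j.$$

Since $j+1\le2^j$, the blend satisfies $g(T_j)\ge2^{-4\cdot2^j}$. For $t>4\ln2$, the sum for every row $j$ is at least $g(T_j)e^{t2^j}>1$. Thus $\Lambda(g)\le4\ln2$. The left side of (6) is at least $(J/2)\ln2$, so (6) requires $c\ge J/8$. □

## 6 Related work

The skill model and the goal of matching an informed player come from [Archibald and Shoham, 2011]. Games of survival with complete information were analyzed in [Milnor and Shapley, 1957], where exponential martingales already bound the value. For a single distribution, the critical exponent is the Lundberg exponent of risk theory, and the change of measure in Lemma 4.4 is standard there [Asmussen and Albrecher, 2010].

For expected average payoffs, the guarantees available to an uninformed player are described in [Aumann and Maschler, 1995] and [Kohlberg, 1975], using approachability [Blackwell, 1956]. Theorems 4.3 and 4.6 are large-deviation counterparts of that theory. Delgosha *et al.* [2015] study payoffs that can be guaranteed with high probability under incomplete information. Anselmi and Gaujal [2026] study how a weaker player can adapt in order to win a finite match. Merhav [2011] gives conditions under which universal strategies minimize exponential moments of a loss.

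The closest work on ruin in an unknown environment is the survival bandit problem, posed in [Perotto *et al.*, 2019]. For unrelated arms with rewards in $\{-1,0,1\}$, Riou *et al.* [2022] prove a Pareto-type lower bound on ruin and match it by dividing the budget among the arms. Bandits are the case of our model in which each $K_x$ is a single kernel. Under Definition 3.1, Theorem 4.3 gives the entire region of exponents for any family of such instances, and it also allows adaptive opponents and additional signals.

Several ingredients of our proofs are borrowed. Geometric means of distributions govern error exponents in hypothesis testing [Chernoff, 1952; Tuncel, 2005]. Brandão *et al.* [2020] show that adaptive choice from convex sets does not change such exponents for two hypotheses. Deriving a safe bet from a first-order condition, as in Step 3, follows [Grünwald *et al.*, 2024]. Appel and Kosoy [2025] keep one bettor for each convex model, and Foster *et al.* [2022] bound regret through a one-round minimax problem involving Hellinger distance. Step 4 is Blackwell's idea, implemented with exponential weights [Freund and Schapire, 1997].

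## 7 Conclusion

We characterized the ruin exponents that a player can secure simultaneously against an unknown opponent in a game of survival. In matrix games of execution skill, not knowing the opponent's skill costs nothing on average but can cost bankroll. The worst-case factor is 2 when the opponent has two actions, and of order $\log\log m$ when he has $m$.

Our results concern exponents, and the constant in (2) can be large, so sharp bounds for small bankrolls remain to be found. We also leave open the exact value of $c_m$ for $m\ge3$, games in which a draw can be forced, and the probability of losing a match of fixed length.
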